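# Bounded Memory with a Low Termination Chance: A Short Proof of Wilson's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker with finitely many memory states observes i.i.d. signals from a finite set until a geometric termination date, and then picks one of two actions. Wilson (2014) characterized his optimal protocol when the termination chance η is small and the prior is not so strong as to make signals useless. He reacts only to the two extreme signals and moves one state at a time. With at least three memory states, he leaves the end states with chance of order √η, and his interior transitions are fluid or sticky according to the prior and the asymmetry of the signals. I give a short, self-contained proof. A change of variables makes the loss a single smooth function that does not involve η, and the characterization follows from its behavior near one point.

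## 1 Introduction

This paper gives a new proof of the main theorem of Wilson (2014), her Proposition 4.¹ The theorem describes the best way to learn a binary state of the world with a finite automaton when many signals are expected. Its conclusions are exact: for small positive η, certain transitions have chance zero and others have chance one.

Wilson reaches these conclusions through a game among the decision maker's selves. She shows that an optimum is an equilibrium, orders the continuation values, derives belief cutoffs, and excludes absorbing states. She then solves four recursions and compares the resulting incentive conditions over three ranges of memory states. The analysis of the interior states is completed in a supplement.

A direct approach faces one obstacle. As η vanishes, optimal protocols approach one with two absorbing states, where the payoff is discontinuous. I remove this singularity by describing a protocol through a *mass* for each state, a *resistance* between adjacent states, and a *leak* for every other way of moving. In these variables the loss is smooth, and one differentiation shows that leaks, resistances and interior masses are all costly.

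The theorem then follows quickly. Jumps and reactions to weak signals are leaks that can be deleted, so they never occur. What remains is a row of costly variables in which the product of any two neighbors must be at least a constant times η. Each variable is therefore of order √η. A transition is sticky when its constraint is slack, and comparing four adjacent costs shows where this is impossible.

The proof uses no equilibrium conditions or continuation values, and it assumes none of Wilson's results. It does use the inequality of Hellman and Cover (1970), which I reprove, to locate the point at which to differentiate.

¹ Numbering refers to her manuscript of June 15, 2014. Her Propositions 1 and 2, which concern equilibrium for arbitrary η, are neither used nor reproved here.

## 2 The Model

The state of the world is $\theta\in\{H,L\}$, and $H$ has prior chance $p_0\in(0,1)$. Action 0 pays zero. Action 1 pays $\pi^H>0$ or $\pi^L<0$. In each period the process ends with chance $\eta\in(0,1)$, and the decision maker (DM) must then act. Otherwise he sees an independent signal $s\in\{1,\dots,S\}$, where $S\ge2$, with chance $\mu_s^\theta>0$. The ratios $\xi(s)=\mu_s^H/\mu_s^L$ strictly increase, so $\xi(1)<1<\xi(S)$.

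A *protocol* on the memory states $1,\dots,M$ consists of an initial distribution $g$, chances $\sigma^s_{ik}$ of moving from $i$ to $k$ after signal $s$, and actions $d_i\in\{0,1\}$. The distribution $f^\theta$ of the terminal memory state is the unique solution of

$$f_k^\theta=\eta g_k+(1-\eta)\sum_{i,s}f_i^\theta\mu_s^\theta\sigma^s_{ik}.\tag{1}$$

The same states are reached under $H$ and $L$. In an optimal protocol I label them so that $r_i=f_i^H/f_i^L$ weakly increases, and put unreached states last.

Let $\beta=p_0\pi^H/((1-p_0)|\pi^L|)$ be the prior bias, and let $\lambda=\xi(S)/\xi(1)$. Throughout I assume²

$$M\ge2,\qquad 1\le\beta<\lambda^{M-1}.$$

Write $P^\theta=\sum_i d_if_i^\theta$ for the chance of action 1, and $o^\theta=P^\theta/(1-P^\theta)$ for its odds. The expected payoff is a positive multiple of $\beta P^H-P^L$. An *optimal* protocol therefore minimizes the *loss*

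$$\beta(1-P^H)+P^L=\frac{\beta}{1+o^H}+\frac{o^L}{1+o^L}.\tag{2}$$

One exists, by continuity and compactness.

² The bound $\beta\ge1$ is Wilson's normalization. Her hypothesis $r^*<1/\beta$, with $r^*=\lambda^{-(M-1)/2}$, implies the upper bound.

## 3 Preliminary Analysis and a Change of Variables

Put $\varepsilon=\eta/(1-\eta)$, and introduce a *reset* signal $s=0$ with $\mu_0^\theta=\varepsilon$, $\xi(0)=1$ and $\sigma^0_{ik}=g_k$. By (1), $f^\theta$ is stationary for the chain with transition chances $(1-\eta)\sum_{s=0}^S\mu_s^\theta\sigma^s_{ik}$. This chain is irreducible on the reached states.

For $1\le j<M$, *cut* $j$ separates the states $i\le j$ from the states $i>j$. Let $p_{isj}$ be the chance that signal $s$ moves state $i$ across cut $j$, and call $f_i^\theta\mu_s^\theta p_{isj}$ the *flow* of $(i,s,j)$. By stationarity, the total upward and downward flows across each cut are equal. The two *main crossings* of cut $j$ are $(j,S,j)$ and $(j+1,1,j)$. Their chances are

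$$u_j=p_{j,S,j},\qquad w_{j+1}=p_{j+1,1,j}.$$

Every other triple, including every reset, is a *leak*.

Identify $H$ with $+1$ and $L$ with $-1$, and write $\mu_s^\theta=\nu_se^{\theta t_s}$, where $\nu_s=(\mu_s^H\mu_s^L)^{1/2}$ and $t_s=\frac12\log\xi(s)$. With $t=t_S-t_1=\frac12\log\lambda$, place state $i$ and cut $j$ on the real line at

$$x_i=(i-1)t,\qquad y_j=x_j+t_S=x_{j+1}+t_1.$$

The number $\delta_{isj}=x_i+t_s-y_j$ is zero for main crossings, negative for upward leaks ($i\le j$), and positive for downward leaks ($i>j$).

Let $T=x_M$ and $R=e^T$, so that $R^2=\lambda^{M-1}$. The loss at odds $(o^H,o^L)=(cR,c/R)$ is

$$\Lambda_0(c)=\frac{\beta}{1+cR}+\frac{c}{R+c}.$$

Its derivative is a positive smooth function times

$$1+cR-\sqrt\beta\,(R+c)=(R-\sqrt\beta)(c-z),\qquad z=\frac{\sqrt\beta R-1}{R-\sqrt\beta}>0.\tag{3}$$

So $z$ is the unique minimizer of $\Lambda_0$ on $[0,\infty]$, and $\Lambda_0''(z)>0$.

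Call a protocol *regular* if $d_1=0$, $d_M=1$, and all $u_j$ and $w_{j+1}$ are positive. For a regular protocol, set $c_1=1$ and define resistances $\rho_j$, masses $c_i$, and scaled crossing chances $X_{isj}$ by

$$c_j\rho_j=\frac{\varepsilon}{\nu_Su_j},\qquad \rho_jc_{j+1}=\frac{\varepsilon}{\nu_1w_{j+1}},\qquad X_{isj}=\frac{c_i\rho_j\nu_s\,p_{isj}}{\varepsilon}.\tag{4}$$

Main crossings have $X_{isj}=1$. Let $X$ be the vector of the remaining $X_{isj}$, one for each leak, and let $c=(c_2,\dots,c_M)$. The *base point* is $c=(0,\dots,0,z)$, $X=0$.

**Lemma 1 (Smoothness).** *Fix $d$ with $d_1=0$ and $d_M=1$. There is a smooth function $\Lambda(c,X)$ on a neighborhood of the base point, independent of $\eta$, that gives the loss of every regular protocol whose coordinates lie in that neighborhood. It equals $\Lambda_0(c_M)$ when $X$ and the interior masses vanish. For some $K>0$, its derivatives at the base point in the leaks and interior masses are*

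$$\frac{\partial\Lambda}{\partial X_{isj}}=K\sinh|\delta_{isj}|,\qquad
\frac{\partial\Lambda}{\partial c_i}=\begin{cases}K\sinh x_i&\text{if }d_i=0,\\ K\sinh(T-x_i)/z&\text{if }d_i=1.\end{cases}\tag{5}$$

*Proof.* Every state above 1 can move down, so $f_1^\theta>0$. Define $h_i^\theta$ by $f_i^\theta=f_1^\theta c_ie^{\theta x_i}h_i^\theta$. The flow of $(i,s,j)$ is then

$$\frac{\varepsilon f_1^\theta e^{\theta y_j}}{\rho_j}\cdot X_{isj}\,e^{\theta\delta_{isj}}h_i^\theta.\tag{6}$$

The first factor is common to all crossings of cut $j$. Balancing the flows gives

$$h_1^\theta=1,\qquad h_{j+1}^\theta-h_j^\theta=-\sum_{\text{leaks at cut }j}\operatorname{sgn}(\delta_{isj})\,X_{isj}\,e^{\theta\delta_{isj}}h_i^\theta.\tag{7}$$

At $X=0$ this linear system has the unique solution $h^\theta\equiv1$. Near $X=0$ it therefore determines $h^\theta$ as a smooth function of $X$ alone. Define $\Lambda$ by substituting into (2) the odds

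$$o^\theta=\frac{\sum_id_ic_ie^{\theta x_i}h_i^\theta}{\sum_i(1-d_i)c_ie^{\theta x_i}h_i^\theta}.$$

These equal $c_Me^{\theta T}$ when $X$ and the interior masses vanish.

The loss has a negative derivative in $\log o^H$ and a positive derivative in $\log o^L$. At the base point these sum to zero, because $\Lambda_0'(z)=0$. So there

$$d\Lambda=\tfrac K2\,(d\log o^L-d\log o^H)\quad\text{for some }K>0.$$

Summing (7) over the cuts shows that the derivative of $\log o^\theta$ in $X_{isj}$ is $-\operatorname{sgn}(\delta_{isj})e^{\theta\delta_{isj}}$. Its derivative in an interior $c_i$ is $-e^{\theta x_i}$ if $d_i=0$, and $e^{\theta(x_i-T)}/z$ if $d_i=1$. This gives (5). ∎

A *ladder* is a regular protocol in which only resets leak. Equivalently, the only moves after real signals are $j\to j+1$ after signal $S$ and $j+1\to j$ after signal 1. By (4), positive masses and resistances with $c_1=1$ describe the transition rule of a ladder if and only if

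$$c_j\rho_j\ge\varepsilon/\nu_S,\qquad \rho_jc_{j+1}\ge\varepsilon/\nu_1\qquad(1\le j<M).\tag{8}$$

A constraint binds exactly when the corresponding transition has chance one.

## 4 General Properties of an Optimal Memory

Limits are taken along an arbitrary sequence of optimal protocols with $\eta\to0$. A property that holds eventually along every such sequence holds for all optimal protocols once $\eta$ is small.

Two points of the line will locate the action threshold and the initial state:

$$x^*=\tfrac T2-\tfrac14\log\beta,\qquad x^0=\tfrac T2+\tfrac14\log\beta.$$

They satisfy $0<x^*\le x^0<T$. By (3), $e^{2x^0}=(1+zR)/(1+z/R)$, which rearranges to

$$\sinh x^0=z\sinh(T-x^0).\tag{9}$$

**Lemma 2 (Convergence to the Base Point).** *Optimal protocols are eventually regular and reach all $M$ states. Their coordinates $(c,X)$ tend to the base point, and $r_i\to e^{2(x_i-x^0)}$.*

*Proof.* Let $N$ states be reached. For $j<N$, let $J_j^\theta>0$ be the total flow in either direction across cut $j$. The ratio $J_j^H/J_j^L$ is the mean of $r_i\xi(s)$ over upward crossings, weighted by their $L$-flows. It is also the corresponding mean over downward crossings. Hence

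$$r_{j+1}\xi(1)\le J_j^H/J_j^L\le r_j\xi(S).\tag{10}$$

If both actions are used, $P^H/P^L$ and $(1-P^H)/(1-P^L)$ are the $f^L$-weighted means of $r_i$ over the states taking actions 1 and 0. Thus

$$o^H/o^L\le r_N/r_1\le\lambda^{N-1}\le R^2.\tag{11}$$

Whether or not both actions are used, $(P^H,P^L)$ lies in the compact subset of $[0,1]^2$ where $P^H(1-P^L)\le R^2P^L(1-P^H)$. Raising $P^H$ lowers the loss, and along the upper boundary of this set the loss is $\Lambda_0$. So the loss has a unique minimizer on the set, with odds $(zR,z/R)$.

This minimum is approached. Take a ladder with $c_M=z$ and with all resistances and interior masses equal to $\varepsilon^{1/3}$. It satisfies (8) for small $\varepsilon$, and $X_{i0j}\le c_i\rho_j\to0$. By Lemma 1 its loss tends to $\Lambda_0(z)$. Optimal protocols must therefore have $(o^H,o^L)\to(zR,z/R)$.

It follows that eventually $N=M$, and that the two sides of every inequality in (10) and (11) have ratio tending to one. In particular $r_{j+1}/r_j\to\lambda$, $r_M\sim P^H/P^L$, and $r_1\sim(1-P^H)/(1-P^L)\to e^{-2x^0}$. This gives the limits of the $r_i$.

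If a mean of positive numbers is asymptotic to an upper or lower bound for them, then the numbers whose ratio to that bound stays away from one have vanishing weight. Applied to (11), this shows that eventually $d_1=0$ and $d_M=1$, that $f_i^L/f_1^L\to0$ for interior $i$, and that $f_M^L/f_1^L\to z/R$. Applied to (10), it shows that each main crossing carries a share $1-o(1)$ of $J_j^L$. So the protocols are eventually regular.

By (6), the last conclusion gives $h^L_{j+1}/h^L_j\to1$, hence $h_i^L\to1$ for all $i$, and then $X\to0$. Finally, $c_i=e^{x_i}f_i^L/(f_1^Lh_i^L)$ has the required limit. ∎

**Lemma 3 (Optimal Protocols Are Ladders).** *For small $\eta$, every optimal protocol is a ladder. It takes action 1 exactly in the states $i\ge i^*$, for some $i^*$. This threshold, and every state $i_0$ with $g_{i_0}>0$, satisfy*

$$x_{i^*-1}\le x^*\le x_{i^*},\qquad y_{i_0-1}\le x^0\le y_{i_0}.\tag{12}$$

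*Proof.* Replace the protocol by the ladder with the same $g,d,u,w$. This preserves the masses, the resistances and the reset leaks, and sets all other leaks to zero. By (5), $\Lambda$ strictly increases in every leak near the base point. By Lemma 2 and optimality, the protocol was already a ladder.

Action 1 is strictly better in state $i$ if $\beta r_i>1$, and strictly worse if $\beta r_i<1$. Since $\beta r_i\to e^{2(x_i-x^*)}$, the claim about $i^*$ follows.

Let $G_j=g_1+\dots+g_j$. The reset leaks are

$$X_{i0j}=c_i\rho_j(1-G_j)\quad(i\le j),\qquad X_{i0j}=c_i\rho_jG_j\quad(i>j).\tag{13}$$

Hence $\rho_j=X_{10j}+X_{M0j}/c_M\to0$. Holding $c$ and $\rho$ fixed, (5) shows that the derivative of the loss in $G_j$ is

$$K\rho_j\,\big(z\sinh(T-y_j)-\sinh y_j+o(1)\big),$$

uniformly over $G\in[0,1]^{M-1}$. By (9), this is eventually positive if $y_j<x^0$ and negative if $y_j>x^0$. Setting $G_j=0$ in the first case and $G_j=1$ in the second leaves $G$ a distribution function. An optimal $G$ must therefore take these values, which proves the claim about $i_0$. ∎

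The loss is linear in $g$, so an optimal protocol stays optimal if it starts for sure in any state $i_0$ with $g_{i_0}>0$. There are finitely many pairs $(i_0,i^*)$, so we may fix one along the sequence. Collect the small variables in a row,

$$\omega=(\rho_1,c_2,\rho_2,\dots,c_{M-1},\rho_{M-1}).$$

Substituting (13) into $\Lambda$ expresses the loss of a ladder as a function $E(c_M,\omega)$. It is smooth near $(z,0)$, does not involve $\eta$, and has $E(c_M,0)=\Lambda_0(c_M)$.

Define on $[0,T]$

$$\varphi(x)=\min\{\sinh x,\ \sinh(T-x)/z\},\qquad \psi(x)=\min\{\sinh x,\ z\sinh(T-x)\}.$$

By (9), $\psi$ changes branch at $x^0$, and $\varphi$ changes branch at $T-x^0=x^*$. So (5), (12) and (13) give, at $(z,0)$,

$$\frac{\partial E}{\partial c_i}=KA_i,\quad\frac{\partial E}{\partial\rho_j}=KB_j,\qquad\text{where } A_i=\varphi(x_i),\quad B_j=\psi(y_j).\tag{14}$$

These costs are positive for every interior state $i$ and every cut $j$.

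**Lemma 4 (The Limit Program).** *Let $M\ge3$. Then $\omega/\sqrt\varepsilon$ tends to the unique positive vector $\bar\omega$ that minimizes*

$$\Phi(\omega)=\sum_{1<i<M}A_ic_i+\sum_{1\le j<M}B_j\rho_j$$

*subject to $c_i\rho_i\ge1/\nu_S$ and $\rho_{i-1}c_i\ge1/\nu_1$ for $1<i<M$.*

*Proof.* Every variable appears in a constraint, so the feasible sublevel sets are compact. In logarithms the constraints are linear and $\Phi$ is strictly convex. Thus $\bar\omega$ exists and is unique.

By (8), $\omega/\sqrt\varepsilon$ is feasible for this program. Conversely, $(c_M,\sqrt\varepsilon\,\bar\omega)$ describes a ladder for small $\varepsilon$, since its $u_1$ and $w_M$ are $O(\sqrt\varepsilon)$. For both ladders, (14) and the mean value theorem give a loss of $\Lambda_0(c_M)+(K+o(1))\Phi(\cdot)$. Optimality therefore implies $\Phi(\omega/\sqrt\varepsilon)\le(1+o(1))\Phi(\bar\omega)$. Compactness and uniqueness give the convergence. ∎

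## 5 An Analytical Example

Take $M=3$, $\beta=1$, and a symmetric binary signal. Then $z=1$, and $\nu_1$ and $\nu_S$ both equal $\nu=1/(2\cosh(t/2))$. The costs are $A_2=\sinh t$ and $B_1=B_2=\sinh(t/2)$. Both constraints of the limit program bind, so $\bar\rho_1=\bar\rho_2$ minimizes $A_2/(\nu\rho)+2B_1\rho$. The solution is $1/(\nu\sqrt2)$, and (4) gives

$$u_1\sim w_3\sim\sqrt{2\eta}.$$

To leading order, this matches Wilson's exit chance $(\sqrt{\eta(2-\eta)}-\eta)/(1-\eta)$ for the best symmetric rule.

## 6 Optimal Protocols with Low Termination Chances

In terms of the primitives, (12) says that $i^*\in[\kappa^*,\kappa^*+1]$ and $i_0\in[\kappa_0,\kappa_0+1]$, where

$$\kappa^*=\frac{M+1}2-\frac{\log\sqrt\beta}{\log\lambda},\qquad\kappa_0=\frac{M+1}2+\frac{\log\sqrt\beta-\log\xi(S)}{\log\lambda}.$$

These are Wilson's cutoffs $i^*=\lceil\kappa^*\rceil$ and $i_0=\lceil\kappa_0\rceil$, except that two adjacent states tie when $\kappa^*$ or $\kappa_0$ is an integer. Ties must be allowed: with symmetric signals and $\beta=1$, the mirror image of an optimal protocol is also optimal. At a tie, the sets $I^*$ and $\hat I$ below belong to the pair $(i_0,i^*)$ that the protocol uses.

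Let $I^*=\{i:i^*\le i\le i_0\}$. An interior state of a ladder is *sticky up* if $u_i<1$, and *fluid up* otherwise. It is *sticky down* if $w_i<1$, and *fluid down* otherwise. Put $\gamma=\nu_S/\nu_1$. In Wilson's terms, signal $S$ is *geometrically more rare* than signal 1 if $\gamma\le1$, and the reverse holds if $\gamma\ge1$.

**Proposition 1 (Optimal Protocols; Wilson's Proposition 4).** *Let $M\ge2$ and $1\le\beta<\lambda^{M-1}$. There is $\eta^*>0$ such that, for $\eta<\eta^*$, every optimal protocol reaches all $M$ states and has its initial state and action threshold as in (12). Moreover:*

*(a) Signals other than 1 and $S$ never change the memory state.*

*(b) Signal $S$ raises the memory state by one or leaves it unchanged. Signal 1 lowers it by one or leaves it unchanged.*

*(c) Each interior state is fluid in at least one direction, and the interior $u_i$ and $w_i$ have a positive lower bound independent of $\eta$. If $\gamma\le1$, every interior state is fluid up, and the interior states that are sticky down form a set $\hat I$ independent of $\eta$. If $\gamma\ge1$, every interior state outside $I^*$ is fluid down.*

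*(d) If $M\ge3$, then along any sequence of optimal protocols with $\eta\to0$, and for interior $i$,*

$$\frac{u_1}{\sqrt\eta}\to\frac1{\nu_S\bar\rho_1},\qquad\frac{w_M}{\sqrt\eta}\to\frac1{\nu_1z\bar\rho_{M-1}},\qquad u_i\to\frac1{\nu_S\bar c_i\bar\rho_i},\qquad w_i\to\frac1{\nu_1\bar\rho_{i-1}\bar c_i}.$$

*All these limits are positive and finite.*

*Proof.* Lemmas 2 and 3 give the opening claims and parts (a) and (b). Lemma 4 and (4) give part (d), and hence the lower bound in (c). Appendix A.1 proves the rest of (c). ∎

The square root in (d) balances two costs. If the DM leaves the end states too readily, he often acts in a poorly informed interior state, which is the cost of mass. If he leaves too rarely, he cannot correct an early mistake before the process ends, which is the cost of resistance.

## 7 Behavioral Predictions

Confirmation bias arises in the states of $\hat I$, where the DM always follows the strongest evidence for $H$ but sometimes ignores the strongest evidence against it. Wilson's footnote 23 reports that, for symmetric signals, $\hat I$ contains every state strictly between $i^*$ and $i_0$. The costs (14) give a test for membership in $\hat I$, and extend this inclusion to all $\gamma\le1$.³

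For interior $j$, put $a_j=\gamma^jA_j$ and $b_j=\gamma^{-j}B_j$, except that $b_2=\gamma^{-1}B_1+\gamma^{-2}B_2$. For $2<i<M$, define

$$D_i=\min_{i\le n<M}Q(i,n)-\max_{2\le l<i}Q(l,i-1),\qquad\text{where } Q(l,n)=\frac{b_l+\dots+b_n}{a_l+\dots+a_n}.$$

**Corollary 1 (Confirmation Bias).** *In Proposition 1, let $M\ge3$ and $\gamma\le1$. Then $2\notin\hat I$. A state $2<i<M$ belongs to $\hat I$ if $D_i>0$, and does not if $D_i<0$. Every state with $i^*<i<i_0$ has $D_i>0$.*

The proof is in Appendix A.2. Proposition 1 does not depend on it.

³ Wilson constructs $\hat I$ in Appendix C of her supplement. I have not seen that construction, and do not compare formulas. The property in part (c) determines the set.

## 8 Related Literature and Conclusion

**A. Computer Science and Statistics.** Hellman and Cover (1970) found the bounds (10) and (11). They also showed that ladders with rare exits from the end states are nearly optimal for an infinite sample. Flower and Hellman (1972) considered a fixed finite sample. Berg, Ordentlich and Shayevitz (2024) survey this literature, and Managoli and Prabhakaran (2026) study an adversarial version. Masses and resistances are standard tools for reversible chains (Doyle and Snell, 1984). The comparison of block averages in Corollary 1 comes from isotonic regression (Barlow, Bartholomew, Bremner and Brunk, 1972).

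**B. Economics.** The theorem is Wilson's, and hers is the only earlier proof of it that I know. Her method adapts the multiself approach of Piccione and Rubinstein (1997). I take the reset chain from her paper. She also exploits near equality in the Hellman–Cover bound, as Lemma 2 does, and counterparts of the costs $A_i$ and $B_j$ appear in her equation (54). Later work changes the decision problem: Chatterjee and Hu (2023) treat Wald's sequential problem, and Leung (2026) allows many states of the world.

The new step here is Lemma 1. It moves the termination chance out of the objective and into the product constraints (8). Exact statements about optimal protocols for small $\eta$ then follow from strict inequalities among derivatives at the base point.

## Appendix A: Omitted Proofs

### A.1 Interior States: Proof of Proposition 1(c)

There is nothing to prove unless $M\ge3$.

**Step 1: No interior state is sticky both ways.** By (14), $E$ strictly increases in each entry of $\omega$ near $(z,0)$. Each entry occurs in two of the constraints (8). One of them must bind, or the entry could be lowered. Thus

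$$\max\{u_i,w_i\}=1\quad(1<i<M),\qquad\max\{u_j,w_{j+1}\}=1\quad(1\le j<M).\tag{15}$$

**Step 2: Stickiness restricts four adjacent costs.** Suppose that interior state $i$ is sticky up along a sequence with $\eta\to0$. By (15), $w_i=w_{i+1}=1$, so $i+1<M$ by part (d).

The constraint on $c_i\rho_i$ is slack. We may therefore lower $c_i$ slightly and raise $\rho_{i-1}$, keeping their product fixed. We may likewise lower $\rho_i$ and raise $c_{i+1}$. Neither change can reduce $E$. Dividing the two first-order conditions by $K\sqrt\varepsilon$ and taking limits gives

$$A_i\bar c_i\le B_{i-1}\bar\rho_{i-1},\qquad B_i\bar\rho_i\le A_{i+1}\bar c_{i+1}.$$

Multiply these together, and then by $\bar c_i\bar\rho_i$. Since $\bar\rho_{i-1}\bar c_i=\bar\rho_i\bar c_{i+1}=1/\nu_1$ and $\bar c_i\bar\rho_i\ge1/\nu_S$, we obtain

$$B_i/B_{i-1}\le\gamma^2A_{i+1}/A_i.\tag{16}$$

If instead $i$ is sticky down, then $u_{i-1}=u_i=1$, so $i-1>1$. The same argument, applied to the slack constraint on $\rho_{i-1}c_i$, gives $A_i\bar c_i\le B_i\bar\rho_i$ and $B_{i-1}\bar\rho_{i-1}\le A_{i-1}\bar c_{i-1}$. Hence

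$$B_i/B_{i-1}\ge\gamma^2A_i/A_{i-1}.\tag{17}$$

**Step 3: The fluid states.** The slope of $\log\varphi$ is $\coth x$ before $x^*$ and $-\coth(T-x)$ after it. The same holds for $\log\psi$, with $x^0$ in place of $x^*$. So both logarithms are strictly concave. The slope of $\log\psi$ is at least that of $\log\varphi$, and the slopes agree outside $[x^*,x^0]$.

Since $y_{i-1}<x_i$,

$$\frac{B_i}{B_{i-1}}=\frac{\psi(y_{i-1}+t)}{\psi(y_{i-1})}>\frac{\psi(x_i+t)}{\psi(x_i)}\ge\frac{A_{i+1}}{A_i}.$$

If $\gamma\le1$, this contradicts (16). So every interior state is then fluid up.

Now let $i\notin I^*$. By (12), either $x_i\le x^*$ or $y_{i-1}\ge x^0$. Since $x_{i-1}<y_{i-1}$, these cases give, respectively,

$$\frac{A_i}{A_{i-1}}=\frac{\psi(x_i)}{\psi(x_{i-1})}>\frac{B_i}{B_{i-1}},\qquad\frac{A_i}{A_{i-1}}>\frac{\varphi(y_i)}{\varphi(y_{i-1})}=\frac{B_i}{B_{i-1}}.$$

If $\gamma\ge1$, either one contradicts (17). So state $i$ is then fluid down.

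**Step 4: The sticky set does not depend on $\eta$.** Fix $(i_0,i^*)$. I first show that, for small $\eta$, all optimal protocols with this pair have the same transition rule. By Lemmas 2 and 4, they lie in a box where $c_M$ is in a small fixed interval around $z$, and each entry of $\omega$ is within a factor of two of the corresponding entry of $\sqrt\varepsilon\,\bar\omega$. On this box the two end constraints in (8) are slack, and the others are linear in $\log\omega$.

On the box, the Hessian of $E$ in $(c_M,\log\omega)$ is

$$\begin{pmatrix}\Lambda_0''(c_M)+O(\sqrt\varepsilon)&O(\sqrt\varepsilon)\\O(\sqrt\varepsilon)&\operatorname{diag}(\omega_n\,\partial E/\partial\omega_n)+O(\varepsilon)\end{pmatrix}.$$

Multiply its $\omega$-rows and $\omega$-columns by $\varepsilon^{-1/4}$. The result is a positive diagonal matrix whose diagonal is bounded away from zero, plus $O(\varepsilon^{1/4})$. So $E$ is strictly convex in these variables, and has at most one feasible minimizer in the box.

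For interior $i$, consider the set of $\eta$ at which some optimal protocol has $g_{i_0}>0$, threshold $i^*$, and $w_i<1$. By (1) and (2), this set is defined from polynomial inequalities by finitely many Boolean operations and quantifiers over real variables. The Tarski–Seidenberg theorem says that any subset of the line so defined is a finite union of points and intervals (Bochnak, Coste and Roy, 1998, Chapter 2). The set therefore contains either all sufficiently small $\eta>0$ or none of them. Let $\hat I$ consist of the states for which it contains them all. By the uniqueness just proved, $\hat I$ is the sticky-down set of every optimal protocol with this pair, for all small $\eta$. ∎

### A.2 The Sticky Set: Proof of Corollary 1

**Step 1: The test.** By (15) and part (d), $w_2=1$. Write $c_j=\sqrt{\varepsilon/\nu_S}\,\gamma^jm_j$ for interior $j$. Since $w_2=1$ and all interior $u_j=1$, (4) gives

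$$\Phi(\omega)=\sqrt{\varepsilon/\nu_S}\sum_{1<j<M}(a_jm_j+b_j/m_j),\qquad w_i=m_{i-1}/m_i\quad(2<i<M).$$

Locally, the only remaining constraints are $m_2\le\dots\le m_{M-1}$. By Lemma 4, each $m_j$ has a positive limit $\bar m_j$.

We may scale $m_l,\dots,m_n$ up by a common factor if $n=M-1$ or $m_n<m_{n+1}$. If this is possible along a sequence, the limiting first-order condition is $\sum_{j=l}^n(a_j\bar m_j-b_j/\bar m_j)\ge0$, which implies $\bar m_n^2\ge Q(l,n)$. Similarly, we may scale them down if $l=2$ or $m_{l-1}<m_l$, and then $\bar m_l^2\le Q(l,n)$.

If $i\in\hat I$, these bounds give $Q(l,i-1)\le\bar m_{i-1}^2\le\bar m_i^2\le Q(i,n)$ for all $l<i\le n$. So $D_i\ge0$. If $i\notin\hat I$, let $l,\dots,n$ be the maximal block containing $i-1$ and $i$ on which $m$ is constant. Then $Q(i,n)\le\bar m_n^2=\bar m_l^2\le Q(l,i-1)$, so $D_i\le0$.

**Step 2: An inequality.** Write $[k]=\sinh(kt)$. For $k\ge2$ and $1\le l\le k$,

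$$\sum_{j=l}^k\frac{[j]}{[k+1]}<\sum_{j=l}^k\frac{[j-1]}{[k-1]}.\tag{18}$$

Indeed, $[j]/[j-1]$ decreases in $j$, so $\sum_{j=l}^k[j]\big/\sum_{j=l}^k[j-1]$ is largest at $l=1$. There it equals $\sinh\frac{(k+1)t}2\big/\sinh\frac{(k-1)t}2$, which is less than $[k+1]/[k-1]$.

**Step 3: The states $i^*<i<i_0$.** Relative to its value with $\gamma$ set to one, $Q(l,i-1)$ is multiplied by at most $\gamma^{-2(i-1)}$, and $Q(i,n)$ by at least this factor. So it suffices to take $\gamma=1$ and prove

$$Q(l,i-1)<B_i/A_{i-1}<Q(i,n).\tag{19}$$

By (12), $x_{i-1}\ge x^*$ and $y_i\le x^0$. Also, $\varphi(x)/\sinh x$ weakly decreases, and $\psi(x)/\sinh(T-x)$ weakly increases. Together with the log-concavity of $\sinh$, these facts give the termwise comparisons below.

For $1\le j<i$, with $A_1=0$,

$$\frac{B_j}{B_i}\le\frac{[j]}{[i]},\qquad\frac{A_j}{A_{i-1}}\ge\frac{[j-1]}{[i-2]}.$$

Sum over $l\le j<i$, starting at $j=1$ if $l=2$. Then (18) with $k=i-1$ gives the first inequality in (19).

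Next let $k=M-i$. If $k\ge2$, then for $i\le j<M$,

$$\frac{B_j}{B_i}\ge\frac{[M-j-1]}{[k-1]},\qquad\frac{A_j}{A_{i-1}}=\frac{[M-j]}{[k+1]}.$$

Summing over $i\le j\le n$ and applying (18) gives the second inequality in (19). If $k=1$, that inequality reduces to $A_i/A_{i-1}=[1]/[2]<1$. Thus $D_i>0$. ∎
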